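# A Short Proof of Dimension-free Relaxation for Informed MCMC Samplers on Discrete Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informed Metropolis-Hastings algorithms use the posterior probabilities of neighboring states to guide their proposals. Chang and Zhou (2024) proved by the multicommodity flow method that, for sharply unimodal targets, such an algorithm has a relaxation time independent of the dimension. We derive their theorem from one application of the triangle inequality, without constructing any paths, flows or drift functions. Under their assumptions, our bound is at most half of theirs and never exceeds 16. The same proof covers a range of targets that they left open, and an example shows that the bound is asymptotically exact. The argument also applies to random walk proposals and to multimodal targets with a warm start.

*Keywords:* Finite Markov chains; Hardy inequality; Informed Metropolis-Hastings; Mixing time; Model selection; Spectral gap

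## 1 Introduction

### 1.1 Convergence of MCMC algorithms on discrete spaces

Bayesian model selection produces posterior distributions on finite spaces that are far too large to enumerate. These are usually explored by Metropolis-Hastings (MH) algorithms with local moves, so it matters how the required number of iterations grows with the dimension. Yang et al. (2016) used canonical paths to prove rapid mixing of a random walk MH algorithm for variable selection. Zhou and Smith (2022) and Zhou and Chang (2023) refined the path argument and extended it to general unimodal targets, for which every state except the mode has a much more probable neighbor.

The informed proposals of Zanella (2020) favor such neighbors. For variable selection, Zhou et al. (2022) showed that truncating the proposal weights leads to a mixing time that does not depend on the number of variables. Chang and Zhou (2024) obtained a general result of this kind. Suppose that each state has at most $M$ neighbors, and that each state other than the mode has a neighbor at least $R$ times as probable. Their main theorem (Theorem 2) gives a dimension-free bound on the relaxation time of a truncated informed sampler when $R>M^2$.

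To our knowledge, the only existing proof of that theorem is the original one, which uses the weighted multicommodity flow bound (Sinclair, 1992; Saloff-Coste, 1997). It routes mass between all pairs of states along trajectories of an auxiliary chain and bounds the load on each edge. It then measures path lengths by a tuned power of the target and sums the congestion over all ancestors of an edge. The same paper contains a drift analysis, but that analysis needs an extra assumption and its rate depends on the smallest target probability.

### 1.2 Main contributions

Our main contribution is a proof that looks at only one step of the sampler. Draw $X$ from the target $\pi$, and let $Y$ be an informed proposal from $X$, conditioned on $\pi(Y)>M\pi(X)$. At the mode, set $Y=X$. For a function $f$ that vanishes at the mode, consider
$$
\|f(X)\|_2\le \|f(X)-f(Y)\|_2+\|f(Y)\|_2 .
$$
The move from $X$ to $Y$ is always accepted, so the first term on the right is controlled by the Dirichlet form. Away from the mode, the law of $Y$ is at most a small multiple of $\pi$, so the second term can be absorbed into the left side. This gives the spectral gap. Both properties of $Y$ follow from a single chain of inequalities, displayed in (6).

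The proof also gives better bounds, which are summarized in Table 1. In particular, it answers the question in Section 7 of Chang and Zhou (2024) of whether informed samplers have guarantees when $M<R<M^2$.

**Table 1.** Relaxation time bounds for the lazy chains. Here $L\le R$ is the upper truncation level, $\beta=(M-1)/L$, and $c(\rho)=4(1-\rho^{-1/2})^{-3}$.

| Sampler | Regime | Chang and Zhou (2024) | This paper |
|---|---|---|---|
| Informed | $L>M^2$ | $2c(L/M^2)$ | $\min\{16,\ c(L/M^2)\}$ |
| Informed | $M<L\le M^2$ | not covered | $2(1+M\beta)(1-\sqrt\beta)^{-2}$ |
| Random walk | $R>M$ | $c(R/M)\,M$ | $2M\{1-\sqrt{(M-1)/R}\}^{-2}$ |

Several ingredients come from earlier work. Conditioning on an uphill move is how Zhou and Chang (2023) define the auxiliary chain behind their flow. Chang and Zhou (2024) observed that steep uphill moves are likely to be proposed and are always accepted; we reprove both facts. Fixing a function at one point and absorbing a term is a classical way to prove Hardy inequalities, which Miclo (1999) used to estimate spectral gaps. Other routes from inward drift to a spectral gap include the Cheeger argument of Lawler and Sokal (1988) and the Lyapunov argument of Taghvaei and Mehta (2020). What we add is the observation that the estimate guaranteeing acceptance also limits the mass that can arrive at a state, which makes paths unnecessary.

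### 1.3 Organization

Section 2 introduces the setting and a one-step inequality. Section 3 presents the main theorem and a matching lower bound. Section 4 treats multimodal targets, and Section 5 concludes. The complete proof of the main theorem is in Appendix A. Appendices B and C prove the additional results and are not needed for it.

## 2 Setup and preliminary results

### 2.1 Notation and the unimodal condition

Let $\pi$ be a positive probability distribution on a finite set $\mathcal X$ with at least two elements. Let $\mathcal N(x)$ be the set of neighbors of $x$ in a connected undirected graph on $\mathcal X$ without loops. Fix a maximizer $x^*$ of $\pi$, and define
$$
M=\max_x|\mathcal N(x)|,\qquad R=\min_{x\ne x^*}\ \max_{y\in\mathcal N(x)}\frac{\pi(y)}{\pi(x)},\qquad \pi_{\min}=\min_x\pi(x).
$$

For an irreducible transition matrix $\mathsf P$ that is reversible with respect to $\pi$, write $\mathsf P^{\rm lazy}=(\mathsf I+\mathsf P)/2$ and
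$$
\mathcal E_{\mathsf P}(f)=\frac12\sum_{x,y}\pi(x)\mathsf P(x,y)\{f(x)-f(y)\}^2,\qquad \|f\|_\pi^2=\sum_x\pi(x)f(x)^2 .
$$
The eigenvalues of $\mathsf P^{\rm lazy}$ lie in $[0,1]$. Its spectral gap is one minus its second largest eigenvalue, and its relaxation time is the reciprocal of the gap. For $\epsilon\in(0,1/2)$, let $\tau_x(\mathsf P,\epsilon)$ be the least $t$ with $\|\mathsf P^t(x,\cdot)-\pi\|_{\rm TV}\le\epsilon$, and let $\tau=\max_x\tau_x$.

We use two textbook facts (Levin and Peres, 2017, Lemmas 13.6 and 13.7 and Theorem 12.4):
$$
\mathrm{Gap}(\mathsf P^{\rm lazy})=\min_{f\text{ nonconstant}}\frac{\mathcal E_{\mathsf P}(f)}{2\,\mathrm{Var}_\pi(f)},\tag{1}
$$
$$
\tau(\mathsf P^{\rm lazy},\epsilon)\le \mathrm{Gap}(\mathsf P^{\rm lazy})^{-1}\log\frac1{\epsilon\,\pi_{\min}}.\tag{2}
$$

### 2.2 A one-step inequality

In the following lemma, $q(x,y)$ represents mass moved uphill from $x$ to $y$. Each state other than the mode sends away all of its mass and receives only a fraction of that amount.

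**Lemma 1.** *Let $A>0$ and $\beta\in[0,1)$. Suppose that $q\colon\mathcal X^2\to[0,\infty)$ satisfies $q(x,y)=0$ unless $\pi(x)<\pi(y)$, and that*

*(i) $\sum_y q(x,y)=\pi(x)$ for all $x\neq x^*$;*

*(ii) $\sum_x q(x,y)\le\beta\,\pi(y)$ for all $y\ne x^*$;*

*(iii) $q(x,y)\le A\,\pi(x)\mathsf P(x,y)$ for all $x,y$.*

*Then every $f\colon\mathcal X\to\mathbb R$ satisfies*
$$
\|f-f(x^*)\|_\pi^2\le \frac{A}{(1-\sqrt\beta)^2}\,\mathcal E_{\mathsf P}(f),\tag{3}
$$
*and $\mathrm{Gap}(\mathsf P^{\rm lazy})^{-1}\le 2A(1-\sqrt\beta)^{-2}$.*

*Proof.* See Appendix A.

### 2.3 Relaxation times of random walk MH algorithms

As a first illustration, consider the random walk MH algorithm, which moves from $x$ to $y\in\mathcal N(x)$ with probability
$$
\mathsf P_0(x,y)=\min\left\{\frac1{|\mathcal N(x)|},\ \frac{\pi(y)}{\pi(x)|\mathcal N(y)|}\right\}.
$$
Sending the mass of each state to its best neighbor gives the following bound.

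**Proposition 1.** *If $R>\max\{1,M-1\}$, then*
$$
\mathrm{Gap}(\mathsf P_0^{\rm lazy})^{-1}\le B_0(R):=\frac{2M}{\{1-\sqrt{(M-1)/R}\}^2}.
$$

*Proof.* See Appendix B.

For $R>M$, this is at most half of the bound $c(R/M)M$ that follows from Lemma 3 of Zhou and Smith (2022).

## 3 Dimension-free relaxation times of informed MH algorithms

### 3.1 Informed MH algorithms

Given $0<\ell<L$, let $h(u)=\min\{\max\{u,\ell\},L\}$. We call $h(\pi(y)/\pi(x))$ the weight of the neighbor $y$ at $x$. The informed proposal draws $y\in\mathcal N(x)$ with probability
$$
\mathsf K_h(x,y)=\frac{h(\pi(y)/\pi(x))}{Z(x)},\qquad Z(x)=\sum_{z\in\mathcal N(x)}h\!\left(\frac{\pi(z)}{\pi(x)}\right).
$$
The resulting MH transition matrix $\mathsf P_h$ is determined by
$$
\pi(x)\mathsf P_h(x,y)=\min\{\pi(x)\mathsf K_h(x,y),\ \pi(y)\mathsf K_h(y,x)\},\qquad x\ne y.\tag{4}
$$

### 3.2 Relaxation time bound via the one-step inequality

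Theorem 2 of Chang and Zhou (2024) assumes $\ell=M$ and $M^2<L\le R$. It bounds the relaxation time of $\mathsf P_h^{\rm lazy}$ by $2c(L/M^2)$ and the mixing time by $2c(L/M^2)\log\{1/(\epsilon\pi_{\min})\}$, where $c(\rho)=4(1-\rho^{-1/2})^{-3}$. Both bounds are contained in the following result.

**Theorem 1.** *Let $\ell=M$ and $M<L\le R$. Define*
$$
\beta=\frac{M-1}{L},\qquad B=\frac{2(1+M\beta)}{(1-\sqrt\beta)^2}.
$$
*Then*
$$
\mathrm{Gap}(\mathsf P_h^{\rm lazy})^{-1}\le B\qquad\text{and}\qquad \tau(\mathsf P_h^{\rm lazy},\epsilon)\le B\log\frac1{\epsilon\,\pi_{\min}} .
$$
*If $L>M^2$, then $B\le\min\{16,\ c(L/M^2)\}$.*

*Proof.* See Appendix A.

**Remark 1.** The constant $c(L/M^2)$ diverges as $L$ decreases to $M^2$, while $B$ stays bounded. The flow proof charges a state $y$ with the entire mass of each predecessor, which can be as large as $M\pi(y)/L$. We charge only the mass actually sent to $y$, which is at most $\pi(y)/L$ per predecessor.

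### 3.3 A matching lower bound

**Proposition 2.** *For every integer $M\ge2$ and all $L,R$ with $M<L\le R$, there is a triple $(\mathcal X,\mathcal N,\pi)$ with parameters $M$ and $R$ for which the sampler with $\ell=M$ satisfies*
$$
\mathrm{Gap}(\mathsf P_h^{\rm lazy})^{-1}\ge\frac{2R}{R+2}\,(1+M\beta).
$$

*Proof.* See Appendix C.

**Remark 2.** The ratio of the upper and lower bounds tends to one as $L/M\to\infty$. In that limit, the worst-case relaxation time is asymptotic to $2\{1+M(M-1)/L\}$. For instance, if $L=R=M^a$ with $1<a<2$ and $M\to\infty$, it is asymptotic to $2M^{2-a}$. A dimension-free guarantee for this sampler therefore requires $L$ to be at least of order $M^2$.

## 4 Mixing times in a multimodal setting

Now suppose that unimodality holds only on a subset $\mathcal X_0\subseteq\mathcal X$. Let $x_0^*$ maximize $\pi$ on $\mathcal X_0$. Define $R_0$ in the same way as $R$, using $\mathcal X_0$, $x_0^*$ and the neighborhoods $\mathcal N(x)\cap\mathcal X_0$. The next result recovers Theorems 4 and 5 of Chang and Zhou (2024) with smaller constants.

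**Theorem 2.** *Let $x_0\in\mathcal X_0$ and $\eta\in(0,1)$ satisfy $\pi(x_0)\ge\eta$ and $\pi(\mathcal X_0)\ge1-\epsilon^2\eta^2/5$.*

*(a) If $R_0>\max\{1,M-1\}$, then*
$$
\tau_{x_0}(\mathsf P_0^{\rm lazy},\epsilon)\le B_0(R_0)\log\frac1{2\epsilon^2\eta^2}.
$$

*(b) If $\ell=M<L\le R_0$ and $\mathsf K_h(x,\mathcal X_0)\ge1/2$ for all $x\in\mathcal X_0$, then*
$$
\tau_{x_0}(\mathsf P_h^{\rm lazy},\epsilon)\le 2B\log\frac1{2\epsilon^2\eta^2}.
$$

*Proof.* See Appendix B.

## 5 Discussion and concluding remarks

The conditions of Lemma 1 can be checked one neighborhood at a time. This may make the lemma convenient for other reversible samplers that have so far been analyzed by paths.

Our bounds count iterations, and an informed iteration typically needs on the order of $M$ posterior evaluations. The guarantee for $M<R<M^2$ therefore does not imply a saving in total cost over random walk proposals. Proposition 2 concerns the truncated weights with $\ell=M$ and does not rule out better behavior for other informed proposals. Finally, we have not revisited Theorem 3 of Chang and Zhou (2024), a separate result that improves the order of the mixing time by a factor of $\log(L/M)$ under an additional condition on $\pi_{\min}$.

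# Appendix

## A Proof of the main theorem

**Proof of Lemma 1.** Subtracting a constant, we may assume $f(x^*)=0$. By (i) and the triangle inequality in $L^2(q)$,
$$
\begin{aligned}
\|f\|_\pi&=\Big(\sum_{x,y}q(x,y)f(x)^2\Big)^{1/2}\\
&\le\Big(\sum_{x,y}q(x,y)\{f(x)-f(y)\}^2\Big)^{1/2}+\Big(\sum_{x,y}q(x,y)f(y)^2\Big)^{1/2}\\
&\le\sqrt{A\,\mathcal E_{\mathsf P}(f)}+\sqrt\beta\,\|f\|_\pi .
\end{aligned}
$$
In the last line, the first term uses (iii), reversibility, and the fact that $q$ is positive on at most one orientation of each pair. The second term uses (ii). Rearranging gives (3). Since $\mathrm{Var}_\pi(f)\le\|f\|_\pi^2$, the gap bound follows from (1). ∎

**Proof of Theorem 1.** For $x\ne x^*$, let
$$
U(x)=\{y\in\mathcal N(x):\pi(y)>M\pi(x)\},
$$
and let $W(x)$ be the total weight of $U(x)$ at $x$. Since $R\ge L>M$, the set $U(x)$ contains a neighbor of weight $L$. At most $M-1$ neighbors lie outside $U(x)$, and each has weight $M$. Hence
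$$
L\le W(x)\le Z(x)\le W(x)+M(M-1)\le(1+M\beta)\,W(x).\tag{5}
$$

For $x\ne x^*$ and $y\in U(x)$, set
$$
q(x,y)=\frac{\pi(x)\,h(\pi(y)/\pi(x))}{W(x)},
$$
and set $q=0$ on all other pairs. Condition (i) of Lemma 1 holds by construction.

We have $h(u)\le u$ for $u>M$. Also, all weights lie in $[M,L]$, so every neighbor of any state is proposed with probability at least $M/(ML)=1/L$. Together with (5), these facts give, for $y\in U(x)$,
$$
\pi(x)\mathsf K_h(x,y)\ \le\ q(x,y)\ \le\ \frac{\pi(y)}{L}\ \le\ \pi(y)\mathsf K_h(y,x).\tag{6}
$$

A state $y\neq x^*$ has a more probable neighbor, and so it has at most $M-1$ less probable ones. The middle inequality of (6) therefore gives (ii) with $\beta=(M-1)/L$.

By (4), the two ends of (6) show that $\mathsf P_h(x,y)=\mathsf K_h(x,y)$ for $y\in U(x)$. Thus $q(x,y)=\pi(x)\mathsf P_h(x,y)Z(x)/W(x)$, and (5) gives (iii) with $A=1+M\beta$. Lemma 1 and (2) now yield the two asserted bounds.

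Finally, suppose $\rho=L/M^2>1$. Then $M\beta\le1$, and $M-1\le M^2/4$ gives $\beta\le1/(4\rho)$. Therefore
$$
B\le\frac{4}{(1-\rho^{-1/2}/2)^2}\le\min\{16,\ c(\rho)\}.\qquad ∎
$$

## B Proofs for the additional upper bounds

**Proof of Proposition 1.** For $x\ne x^*$, choose a most probable neighbor $T(x)$ and set $q(x,T(x))=\pi(x)$. Set $q=0$ on all other pairs, so that (i) holds. A state $y\ne x^*$ receives mass from at most $M-1$ neighbors, each sending at most $\pi(y)/R$. This gives (ii) with constant $(M-1)/R$. Since $\mathsf P_0(x,T(x))\ge1/M$, condition (iii) holds with $A=M$, and Lemma 1 applies. ∎

**Proof of Theorem 2.** The proof of (3) uses neither the normalization of $\pi$ nor the diagonal of $\mathsf P$. It therefore applies on $\mathcal X_0$, with $x_0^*$ in place of $x^*$.

In case (a), use the construction of Proposition 1 within $\mathcal X_0$. In case (b), use that of Theorem 1 with $U(x)\cap\mathcal X_0$ in place of $U(x)$. We still have $L\le W(x)\le Z(x)$, so (6), (i) and (ii) are unchanged. The assumption $\mathsf K_h(x,\mathcal X_0)\ge1/2$ gives $Z(x)/2\le W(x)+M(M-1)$, so (iii) holds with $A=2(1+M\beta)$.

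Write $\mathsf G$ for the lazy chain in question. Let $C=B_0(R_0)$ in case (a) and $C=2B$ in case (b), and note that $C\ge2$. Since laziness halves the Dirichlet form, we obtain
$$
\sum_{x\in\mathcal X_0}\pi(x)\{f(x)-f(x_0^*)\}^2\le C\,\mathcal E_{\mathsf G}(f)\quad\text{for all } f.\tag{7}
$$

The rest follows the variance argument of Atchadé (2021). Let $f_t=\mathsf G^t(x_0,\cdot)/\pi$ and $v_t=\mathrm{Var}_\pi(f_t)$. Reversibility gives $f_{t+1}=\mathsf Gf_t$, so $0\le f_t\le1/\eta$. By (7) and the assumption on $\pi(\mathcal X_0)$,
$$
v_t\le\|f_t-f_t(x_0^*)\|_\pi^2\le C\,\mathcal E_{\mathsf G}(f_t)+\epsilon^2/5 .
$$
The spectrum of $\mathsf G$ lies in $[0,1]$, so
$$
\|\mathsf Gf\|_\pi^2\le\langle f,\mathsf Gf\rangle_\pi=\|f\|_\pi^2-\mathcal E_{\mathsf G}(f).
$$
Hence $v_{t+1}\le v_t-\mathcal E_{\mathsf G}(f_t)$, and
$$
v_{t+1}-\epsilon^2/5\le(1-1/C)(v_t-\epsilon^2/5).
$$
Since $v_0\le1/\eta-1\le1/(4\eta^2)$, iteration gives $v_t\le\epsilon^2/5+e^{-t/C}/(4\eta^2)$. At $t=\lfloor C\log\{1/(2\epsilon^2\eta^2)\}\rfloor$, this is at most $(1/5+e/2)\epsilon^2<4\epsilon^2$. By the Cauchy-Schwarz inequality, $\|\mathsf G^t(x_0,\cdot)-\pi\|_{\rm TV}\le\sqrt{v_t}/2\le\epsilon$. ∎

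## C An example for the lower bound

**Proof of Proposition 2.** Take a star with center $z$ and leaves $x^*,y_1,\dots,y_{M-1}$. Let $\pi(x^*)=R\pi(z)$ and $\pi(y_i)=\pi(z)/R$. This triple has parameters $M$ and $R$, and
$$
\pi(x^*)=\frac{R}{R+1+(M-1)/R}\ge\frac R{R+2},\qquad \mathsf P_h(z,x^*)\le\mathsf K_h(z,x^*)=\frac1{1+M\beta}.
$$
Let $f$ be the indicator of $x^*$. Then $\mathcal E_{\mathsf P_h}(f)\le\pi(z)/(1+M\beta)$ and $\mathrm{Var}_\pi(f)\ge\pi(x^*)\pi(z)$. The claim follows from (1). ∎
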